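# The Price of Categorization under Non-Extrapolating Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subject predicts the outcome of an object by the average outcome in its category. This paper compares her with a Bayesian who sees the same $n$ observations. There are finitely many types of objects. Their mean outcomes are drawn from a prior with mean zero and variances at most $s^2$, and are observed with normal noise of variance $\sigma^2$. A prior is called non-extrapolating if raising observed outcomes never lowers a Bayesian prediction, and raising all of them by some amount raises no prediction by more. The main result is that for every such prior, Gaussian or not, some categorization fixed in advance has excess prediction error at most $K(1+s^2/\sigma^2)(R^B+\sigma^2/n)$, where $R^B$ is the Bayesian's excess error and $K$ is a universal constant. The categorization depends on the prior only through pairwise dissimilarities, and the levels of one taxonomy serve all sample sizes. For log-concave priors that satisfy only the first half of the condition, the same bound holds if the members of a category carry weights. The proof uses the recently established Kannan–Lovász–Simonovits theorem.

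**Keywords:** Categorization; Bayesian Prediction; Affiliation; Similarity-Based Reasoning.
**JEL codes:** C11, D83.

## 1 Introduction

Predicting by category discards a great deal. The subject ignores all differences within a category and all evidence from outside it, and she remembers only a mean and a count for each category. Mohlin (2011) showed how the best categorization balances homogeneity against sample size. He took the use of categories as given, and in his section 4.4 he defended it on grounds of memory and speed. That defense needs a second half, since savings in memory matter little if the loss in accuracy is large.

In this paper I bound the loss. The benchmark is a Bayesian who knows the distribution from which the environment was drawn and faces no limits on memory or computation. No bound can hold for all priors. A Bayesian who knows that outcomes follow a linear trend has one slope to learn, while a categorizer must approximate the trend by many steps. The Bayesian gains there by extrapolating.

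The main result (proposition 2) is that without extrapolation her advantage is bounded. Suppose that the prior has mean zero and the noise is normal. Suppose also that Bayesian predictions are nondecreasing in the observed outcomes, and never rise by more than the largest rise in the data. Then some categorization comes within a constant factor of the Bayesian's excess error, after allowing for the cost of estimating one mean. The factor depends only on the ratio of prior variance to noise variance. It does not depend on the number of types, their frequencies, the sample size, or the shape of the prior.

The priors covered include total variation priors and uniform priors over bounded Lipschitz functions, on arbitrary networks. For these the Bayesian prediction is nonlinear and generally has no closed form. The proof also determines the Bayesian's learning curve, to the same accuracy, from pairwise dissimilarities between types.

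Section 2 sets up the model and section 3 states the results. Section 4 interprets them, section 5 relates them to earlier work, and section 6 concludes. Proofs are collected in section 7.

## 2 Model

### 2.1 Subject and Objects

There is a finite set $X$ of types, and type $x$ has frequency $p_x>0$. An *environment* is a vector $\theta\in\mathbb R^X$. It is drawn once from a *prior* with $\mathbb E\theta_x=0$ and $Var(\theta_x)=s_x^2<\infty$. Let $s=\max_x s_x$.

The data base consists of $n\ge1$ objects $(x_t,y_t)$. The types $x_t$ are drawn from $p$, and

$$y_t=\theta_{x_t}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\sigma^2),\quad\sigma>0.$$

The types, the errors and $\theta$ are mutually independent. The subject then sees the type $x$ of a new object, generated in the same way, and predicts its outcome $y$.

In Mohlin's model the environment is fixed. It is random here because a Bayesian who knew it would have nothing to learn.

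### 2.2 Categories

A categorization $C=\{X_1,\dots,X_k\}$ is a partition of $X$. If $x\in X_i$, the subject predicts the average outcome of the stored objects with types in $X_i$. If there are none, she predicts the average of all stored outcomes. This is Mohlin's rule.

### 2.3 Bayesian Prediction

The Bayesian predicts the posterior mean of $\theta_x$.

**Definition 1** *A prior is **monotone** if, in every data base of any size, raising one stored outcome never lowers a Bayesian prediction. It is **non-extrapolating** if it is monotone and, in addition, raising all stored outcomes by $c>0$ never raises a Bayesian prediction by more than $c$.*

Under a non-extrapolating prior, the marginal weights on past cases are nonnegative and sum to at most one. They may depend on all of the data.

### 2.4 Prediction Error and Optimality

The expected squared error of a prediction $\hat y$ is $\sigma^2+\mathbb E(\hat y-\theta_x)^2$. The second term is the *excess error*. Denote it by $R_n(C)$ for categorization $C$ and by $R_n^B$ for the Bayesian. No rule has excess error below $R_n^B$. A categorization is *ex ante optimal* if it attains $R_n^*=\min_C R_n(C)$. It is thus chosen before the environment and the data are drawn.

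Throughout, $K$ denotes a universal constant whose value may differ between statements.

## 3 Results

### 3.1 Preliminary Results

The first lemma identifies the priors in question. Subscripts on $V$ denote partial derivatives.

**Lemma 1** *A prior is non-extrapolating if and only if it is a weak limit of densities $e^{-V}$, where $V$ is smooth, has bounded second derivatives, and satisfies*

$$V_{xx'}\le0\ \text{ for }x\ne x',\qquad \sum_{x'}V_{xx'}\ge0\ \text{ for all }x.\tag{1}$$

*In particular, every non-extrapolating prior is log-concave.*

By smoothing, this covers every density proportional to

$$\exp\Big(-\sum_{x,x'}\phi_{xx'}(\theta_x-\theta_{x'})-\sum_x\phi_x(\theta_x)\Big),$$

where the functions $\phi$ are even and convex, with values in $[0,\infty]$. Squares give Gaussian fields. Absolute values give total variation priors. Functions with values in $\{0,\infty\}$ give uniform priors on bounded Lipschitz functions. Condition (1) also allows interactions that are not pairwise.

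Write $\|\cdot\|$ for the $L^2$ norm of a random variable. The *dissimilarity* of two types is $\|\theta_x-\theta_{x'}\|$. The next lemma is a form of Mohlin's trade-off.

**Lemma 2** *Let $C$ have $k$ categories. Let the centers $c_1,\dots,c_k$ be any square integrable functions of $\theta$, and put $\Delta=\sum_i\sum_{x\in X_i}p_x\|\theta_x-c_i\|^2$. Then*

$$R_n(C)\le4\Delta+4k(\sigma^2+s^2)/n.$$

To construct categories, take vectors $v_x\in L^2$ and weights $w_x>0$. Let $\rho_x$ be the smallest $\rho>0$ such that

$$\rho^2\sum_{x':\,\|v_{x'}-v_x\|\le\rho}w_{x'}\ \ge\ 1,\qquad\text{and put}\qquad N=\sum_xw_x\rho_x^2.\tag{2}$$

**Lemma 3** *There is a set of at most $4N$ types, and an assignment $x\mapsto a(x)$ of all types to members of this set, such that $\sum_xw_x\|v_x-v_{a(x)}\|^2\le16N$.*

Let $N_n$ be the value of $N$ for $v_x=\theta_x$ and $w_x=np_x/\sigma^2$. In this case $\rho_x$ is the radius at which the dissimilarity within a neighborhood of $x$ reaches the sampling error of its average. One can think of $N_n$ as the number of kinds of objects that $n$ observations can tell apart. Let $C_n$ be the categorization that groups types with the same $a(x)$.

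The difficulty is to show that the Bayesian must also pay for about $N_n$ parameters. She could avoid this if many dissimilar types were nearly determined by a few common factors. The following result rules that out.

**Proposition 1** *There are universal constants $\eta,K>0$ with the following property. Suppose that either*

*(i) the prior is non-extrapolating and $v_x=\theta_x$, or*

*(ii) the prior is monotone and log-concave, all $s_x>0$, and $v_x=\theta_x/s_x$.*

*Let $S\subseteq X$ contain at least two types, and suppose that $d_a=\min_{b\in S\setminus\{a\}}\|v_a-v_b\|>0$ for all $a\in S$. If a subspace $F\subseteq L^2$ satisfies $\operatorname{dist}(v_a,F)\le\eta d_a$ for all $a\in S$, then $|S|\le K(1+\dim F)$.*

The idea of the proof is as follows. If a few factors nearly determine everything, the Bayesian learns about each type mainly from other types. Now redraw those factors. Because they are few, the new environment can be coupled to the old one so that, for some distance in its direction, the Bayesian's marginal weights hardly change. Because the weights are nonnegative, types that carry weight for each other must move together along the way. But the new factors were drawn independently of the weights, so they move dissimilar types apart.

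### 3.2 Ex Ante Optimal Categorizations

**Proposition 2** *There is a universal constant $K$ such that, for every non-extrapolating prior and all $X$, $p$, $\sigma$ and $n$,*

$$\frac{\sigma^2}{n}\Big(\frac{N_n}{K}-1\Big)\ \le\ R_n^B\ \le\ R_n^*\ \le\ R_n(C_n)\ \le\ 80\,(\sigma^2+s^2)\frac{N_n}{n}.\tag{3}$$

*Consequently, with another universal $K$,*

$$R_n^*\ \le\ K\Big(1+\frac{s^2}{\sigma^2}\Big)\Big(R_n^B+\frac{\sigma^2}{n}\Big),\tag{4}$$

*and $C_n$ has at most $K(1+nR_n^B/\sigma^2)$ categories.*

The subject need not start over as her experience grows.

**Corollary 1** *For every non-extrapolating prior, $p$ and $\sigma$, there are categorizations $Q^1,Q^2,\dots$, each a weak refinement of the one before, and a nondecreasing function $i(n)$, such that $R_n(Q^{i(n)})$ satisfies the bound (4) for every $n$, with a universal $K$.*

The next example shows why the result has the form it has.

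**Example 1** *Let $n\ge2$.*

***(a)** The additive term is needed. If $\theta=0$, then $R_n^B=0$ and $R_n^*\ge\sigma^2/n$.*

***(b)** The linear dependence on $s^2/\sigma^2$ is needed. Let $X=\{1,2\}$, $\theta_1\sim N(0,s^2)$, $\theta_2=0$ and $p_2=1/n$. Then $R_n^B\le2\sigma^2/n+s^2n^{-n}$ and $R_n^*\ge s^2/(4n)$.*

***(c)** Monotonicity is not enough. Let $p$ be uniform on $X=\{1+i/n:1\le i\le n\}$, let $\sigma=1$, and let $\theta_x=\beta x$ with $\beta\sim N(0,1)$. This prior is monotone and log-concave, but $R_n^B\le4/n$ and $R_n^*\ge n^{-2/3}/24$.*

### 3.3 Extension: Graded Categories

In example 1(c) all types respond to one factor, but to different degrees. Suppose the subject allows for this by attaching the weight $s_x$ to type $x$. For $x\in X_i$ she predicts

$$\hat y=s_x\,\frac{\sum_{t:\,x_t\in X_i}s_{x_t}y_t}{\sigma^2+\sum_{t:\,x_t\in X_i}s_{x_t}^2}.\tag{5}$$

She still updates two numbers per category and ignores all other categories. Let $\tilde R_n(C)$ be her excess error. This modification handles every monotone log-concave prior.

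**Proposition 3** *There is a universal constant $K$ such that, for every monotone log-concave prior with all $s_x>0$, and all $X$, $p$, $\sigma$ and $n$,*

$$\min_C\tilde R_n(C)\le K\Big(1+\frac{s^2}{\sigma^2}\Big)\Big(R_n^B+\frac{\sigma^2}{n}\Big).$$

## 4 Discussion

### 4.1 Why Use Categories?

The natural rival to categorization is similarity-based reasoning, which takes a weighted average of past cases. If the Bayesian prediction is such an average, with weights that depend on the types, then the prior is non-extrapolating. So wherever similarity-based reasoning is exactly optimal, categorization is optimal up to the bound (4).

Categorization also requires less knowledge. The Bayesian needs the whole prior. The categorization $C_n$ depends on the prior only through the dissimilarities, so it works for all non-extrapolating priors that share them.

### 4.2 Psychological Applications

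Corollary 1 gives a reason to organize concepts in a hierarchy. A layman and an expert can share one taxonomy, and each meets the bound (4) by using the appropriate level. The expert's level is weakly finer, in line with Tanaka and Taylor (1991). Proposition 3 and example 1(c) suggest a role for graded membership. It can reduce excess error by an unbounded factor at a fixed $s/\sigma$, when types respond to common causes with unequal strength.

### 4.3 Limitations

The constants produced by the proof are very large, so the results concern orders of magnitude. The lower bound on the Bayesian's error uses normal noise of constant variance. The categorizations are ex ante, and I do not study how dissimilarities are learned.

## 5 Related Literature

Mohlin (2011), Fryer and Jackson (2008) and Al-Najjar and Pai (2014) study the choice of coarse classifications. Gilboa et al. (2006) axiomatize similarity-weighted prediction. The closest question is that of Peski (2011). He shows that a categorization algorithm asymptotically matches a Bayesian whose prior is invariant under relabeling of objects and properties. His conclusion is exact in the limit. Mine holds up to a factor, but at every sample size and without symmetry.

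For Gaussian priors whose precision matrix is a graph Laplacian, the Bayesian prediction is linear. It is known to be an average of within-cell means over a random partition (Pilavcı et al. (2021), building on Avena and Gaudillière (2018)). That representation rests on determinantal identities. I know of no earlier dimension-free comparison for general non-Gaussian priors, which is the contribution of this paper. The first half of (1) is affiliation (Milgrom and Weber (1982)), and the whole of it is $L^\natural$-convexity (Murota (2003)).

Several tools are borrowed. The radii (2) and the construction in lemma 3 adapt Mettu and Plaxton (2003) and Bădoiu et al. (2005). The nesting argument in corollary 1 is of the kind used by Lin et al. (2010). The Kannan–Lovász–Simonovits theorem is taken from Bizeul et al. (2026), who build on a criterion of Song and Zhang. Lemma 5 is an easy consequence of it and of Klartag and Ordentlich (2024). Lemma 6 uses the transport of Knothe (1957). Lemma 7 uses the parallel coupling of Klartag and Lehec (2025) for the stochastic localization of Eldan (2013). Its second part is in the spirit of the stability estimates of Eldan and Mikulincer (2020). The new steps are lemma 8 and proposition 1.

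## 6 Conclusion

Under normal noise and a non-extrapolating prior with mean zero, a fixed categorization matches the Bayesian up to the cost of one mean and a factor that depends only on $s/\sigma$. Graded categories do the same for monotone log-concave priors. In these environments, with $s/\sigma$ bounded, the trade-off between homogeneity and sample size governs the best attainable error of any method of prediction. The best value of the constant remains open.

## 7 Appendix

### 7.1 Preliminaries

Below, $Z$ is a standard normal vector independent of everything else. The symbol $\preceq$ is the order on symmetric matrices, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Log-concave laws may be supported on affine subspaces. I use the following known facts.

**(A)** Log-concavity is preserved by linear maps, independent sums and weak limits. Weak convergence of log-concave laws implies convergence of moments. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation. See Brazitikos et al. (2014).

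**(B)** Under a positive density $e^{-V}$ with $V_{ab}\le0$ for $a\ne b$, nondecreasing square integrable functions have nonnegative covariance (Milgrom and Weber (1982)).

**(C)** If a log-concave law is reweighted by $\exp(\langle h,\xi\rangle-\langle\xi,T\xi\rangle/2)$, with $T$ positive definite, the resulting covariance is $\preceq T^{-1}$ (Brascamp and Lieb (1976)).

**(D)** Let $\xi$ be log-concave. If it is observed with normal noise of precision $T+\tau U$, where $U\succeq0$, then the posterior covariance satisfies $\frac{d}{d\tau}\mathbb EA_\tau=-\mathbb E[A_\tau UA_\tau]$ (Payaró and Palomar (2009)). Next, let $\mu_t(h)$ and $A_t(h)$ be the mean and covariance of the reweighted law in (C) with $T=tI$. Let $B$ be a Brownian motion, and let

$$dh_t=\mu_t(h_t)\,dt+dB_t,\qquad t\ge1.\tag{6}$$

The drift is Lipschitz by (C). The filtering equations give $d\mu_t(h_t)=A_t(h_t)\,dB_t$. If $h_1$ has the law of $\xi+Z$ and is independent of $B$, then $h_t$ has the law of $t\xi+\sqrt tZ$. See Liptser and Shiryaev (2001), or Klartag and Lehec (2025, section 2).

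**(E)** There is a universal $\kappa\in(0,1)$ such that every log-concave $\xi$ with $Cov(\xi)\preceq I$ satisfies

$$\mathbb E\,Cov(\xi\mid\xi+Z)\succeq\kappa\,Cov(\xi).$$

Indeed, by Bizeul et al. (2026, theorem 1.1) there is a universal $C_0$ such that $Var f(\xi)\le C_0\,\mathbb E|\nabla f(\xi)|^2$ for all locally Lipschitz $f$. By Klartag and Ordentlich (2024, theorem 1.1) this implies $Var\,\mathbb E[f(\xi)\mid\xi+Z]\le\frac{C_0}{1+C_0}Var f(\xi)$. Take $f$ linear and $\kappa=1/(1+C_0)$.

**Proof of Lemma 1.** The derivative of the prediction for $x$ with respect to $y_t$ is $Cov(\theta_x,\theta_{x_t}\mid\text{data})/\sigma^2$.

Suppose that the prior is non-extrapolating. Take a data base with $m$ observations of each type, and put $\tau=m/\sigma^2$. The vector $\bar y$ of type averages has the law of $\theta+Z/\sqrt\tau$. It has a smooth density $e^{-V^m}$, with

$$\nabla^2V^m=\tau I-\tau^2Cov(\theta\mid\bar y).\tag{7}$$

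The matrix $\tau\,Cov(\theta\mid\bar y)$ has nonnegative entries and row sums at most one. Hence $V^m$ satisfies (1). By diagonal dominance $0\preceq\nabla^2V^m\preceq\tau I$. As $m\to\infty$, $\bar y$ converges in law to $\theta$, which is therefore log-concave.

Conversely, let $V$ be as in the lemma. By (B) all posterior covariances are nonnegative. Integrating by parts under the posterior, in the direction $(1,\dots,1)$, gives

$$1=Cov\Big(\theta_x,\sum_{x'}V_{x'}\ \Big|\ \text{data}\Big)+\sum_tCov(\theta_x,\theta_{x_t}\mid\text{data})/\sigma^2.$$

The first term is nonnegative by (1) and (B), so the prior is non-extrapolating. By (A), predictions converge along weak limits of such priors. ■

**Proof of Lemma 2.** Let $X_i$ have frequency $q$ and contain $m$ stored objects. Condition on all types, with $x\in X_i$. If $m\ge1$, the excess error is at most

$$2\|\theta_x-c_i\|^2+\frac2m\sum_{t:\,x_t\in X_i}\|\theta_{x_t}-c_i\|^2+\frac{\sigma^2}m.$$

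The first two terms contribute at most $4\Delta$ in total. Since $m$ is binomial,

$$q\,\mathbb E[1/m;\,m\ge1]\le2q\,\mathbb E[1/(m+1)]\le2/n.$$

If $m=0$, the excess error is at most $4s^2+\sigma^2$. The event that $x\in X_i$ and $m=0$ has probability $q(1-q)^n\le1/n$. Sum over categories. ■

**Proof of Lemma 3.** Go through the types in order of increasing $\rho_x$. Select $x$ unless some type already selected is within distance $4\rho_x$ of it. Every $x$ is then within $4\rho_x$ of a selected type $a(x)$ with $\rho_{a(x)}\le\rho_x$. This gives the bound $16N$.

The closed balls of radius $\rho_a$ around the selected types $a$ are disjoint. Every $x$ in the ball around $a$ has $\rho_x\ge\rho_a/2$. Otherwise $a(x)$ would have been selected before $a$ and would lie within $3\rho_a$ of it. By (2), each ball therefore contributes at least $1/4$ to $N$. ■

### 7.2 Proof of Proposition 1

Call a random vector *attractive* if it is log-concave and has the following property. For every set $S$ of coordinates, and all $h_a\in\mathbb R$ and $w_a>0$, reweighting its law by $\exp\sum_{a\in S}(h_a\xi_a-w_a\xi_a^2/2)$ gives nonnegative covariances among the coordinates in $S$. Subvectors and positive rescalings of an attractive vector are attractive. Taking $h=0$ and $w\to0$ shows that its own covariances are nonnegative.

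**Lemma 4** *If the prior is monotone and log-concave, then $\theta$ is attractive. If it is non-extrapolating, then $(\theta_x+H\zeta)_{x\in X}$ is attractive, for every $H>0$ and an independent $\zeta\sim N(0,1)$.*

**Proof.** By (7), monotonicity gives $V^m_{xx'}\le0$ for $x\ne x'$. The reweighting does not affect these inequalities, so (B) applies to $\bar y$. The reweighted moments are ratios of expectations of bounded continuous functions, so we may let $m\to\infty$.

For the second claim, $(\bar y+H\zeta\mathbf 1,H\zeta)$ has density proportional to $\exp(-V^m(u-c\mathbf 1)-c^2/2H^2)$ at $(u,c)$. By (1), this density satisfies the hypothesis of (B). Argue as before. Log-concavity follows from lemma 1 and (A). ■

In the next three lemmas, $\xi$ is log-concave with covariance $\Sigma$, and $Y=\xi+Z$ has density $e^{-W}$. As in (7), $\nabla^2W=I-Cov(\xi\mid Y)$, so $0\preceq\nabla^2W\preceq I$ by (C). Functions of $\Sigma$ are defined through its eigenvalues.

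**Lemma 5** *Let $P$ be the orthogonal projection on a span of eigenvectors of $\Sigma$ that includes all those with eigenvalue above one. Then*

$$\mathbb E\operatorname{tr}\big(P\,Cov(\xi\mid Y)\big)\ge\kappa\operatorname{tr}\big(P\min(\Sigma,I)\big).$$

**Proof.** Put $T_0=\max(\Sigma,I)^{-1}$, $U=I-T_0$ and $T_\tau=T_0+\tau U$. Let $A_\tau$ be the posterior covariance at precision $T_\tau$. The vector $T_0^{1/2}\xi$ has covariance $\min(\Sigma,I)$. So (E) gives $\mathbb E\operatorname{tr}(PT_0A_0)\ge\kappa\operatorname{tr}(P\min(\Sigma,I))$.

Since $PU=U$, (D) gives

$$\frac d{d\tau}\mathbb E\operatorname{tr}(PT_\tau A_\tau)=\mathbb E\operatorname{tr}\big(U(A_\tau-A_\tau PT_\tau A_\tau)\big).$$

This is nonnegative, because $PT_\tau\preceq T_\tau$, and $A_\tau T_\tau A_\tau\preceq A_\tau$ by (C). Take $\tau=1$. ■

The next lemma redraws $j$ directions of $Y$ at a cost of at most $j$.

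**Lemma 6** *Let $P$ be an orthogonal projection of rank $j$. There are vectors $Y^1,Y^2$, each with the law of $Y$, such that $PY^1$ is independent of $Y$, $PY^2$ is independent of $(Y,Y^1)$, and the nonnegative variables*

$$D_i=W(Y^i)-W(Y)-\langle\nabla W(Y),Y^i-Y\rangle$$

*satisfy $\mathbb ED_i\le j$.*

**Proof.** Use orthonormal coordinates whose first $j$ axes span the range of $P$. Generate the coordinates of $Y$ one after another from independent uniform variables, by conditional quantile functions. Generate $Y'$ in the same way, with fresh copies of the first $j$ uniform variables and the same remaining ones. Then $PY'$ depends only on the fresh variables, and $(Y,Y')$ is exchangeable. Let $Y^1$ and $Y^2$ be two such vectors, with independent fresh variables.

Since $\mathbb EW(Y')=\mathbb EW(Y)$, we must bound $\sum_l\mathbb E[(Y_l-Y_l')\,\partial_lW(Y)]$. For $l\le j$, integration by parts in $Y_l$ shows that the term equals one.

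For $l>j$, fix the fresh variables and the other coordinates of $Y$. Then $Y'_l$ is a smooth increasing function of $Y_l$, with derivative

$$\lambda=\frac{f_l(Y_l\mid Y_1,\dots,Y_{l-1})}{f_l(Y'_l\mid Y'_1,\dots,Y'_{l-1})},$$

where $f_l$ is the conditional density. The variables $Y_l$, $Y_l'$ and $\partial_lW(Y)$ are square integrable, and integration by parts shows that the term equals $1-\mathbb E\lambda$. By exchangeability $\mathbb E\lambda=\frac12\mathbb E(\lambda+1/\lambda)\ge1$. So the term is nonpositive. ■

For $t\in[1,2]$ let $h_t^z$ solve (6) with $h_1^z=z$, using the same $B$ for every starting point $z$. Put $J_t^z=tA_t(h_t^z)$. Then $0\preceq J_t^z\preceq I$ and $J_1^z=I-\nabla^2W(z)$.

**Lemma 7** *For all vectors $z,u$ and all $t\in[1,2]$,*

$$\mathbb E\langle u,(I-J_t^z)u\rangle\le4\langle u,\nabla^2W(z)u\rangle,\tag{8}$$

$$\int_1^2\mathbb E\|J_t^{z+u}-J_t^z\|_{HS}^2\,dt\le2\langle u,\nabla W(z+u)-\nabla W(z)\rangle.\tag{9}$$

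**Proof.** Let $\delta_t$ be the derivative of $h_t^z$ with respect to $z$ in direction $u$. Put $u_t=\delta_t/t$ and $e_t=J_t^zu_t$. Then $\dot\delta_t=e_t$ and $\dot u_t=(e_t-u_t)/t$. The process $e_t$ is the directional derivative of the martingale $\mu_t(h_t^z)$. The difference quotients are bounded by $|u|$, by (C) and Gronwall's inequality. So $e_t$ is a bounded martingale.

Consider

$$\mathcal E_t=t\langle u_t,(I-J_t^z)u_t\rangle=t|u_t|^2-\langle\delta_t,e_t\rangle.$$

Its drift is $2\langle u_t,e_t\rangle-|u_t|^2-|e_t|^2\le0$. Hence $\mathbb E\mathcal E_t\le\mathcal E_1=\langle u,\nabla^2W(z)u\rangle$. Since $(I-J_t^z)^2\preceq I-J_t^z$, it follows that

$$\mathbb E|u_t-e_t|^2\le\mathcal E_1/t.\tag{10}$$

Integrating $\dot u_t$ gives $\mathbb E|u_t-u|^2\le\mathcal E_1$. Now (8) follows by writing $u=u_t+(u-u_t)$.

Next let $g_t^z=h_t^z-t\mu_t(h_t^z)$. By (D), $dg_t^z=(I-J_t^z)\,dB_t$. By Itô's isometry, the left side of (9) is at most $\mathbb E|g_2^{z+u}-g_2^z|^2$. The derivative of $g_2^z$ in direction $u$ is $2(u_2-e_2)$. By (10), its mean square is at most $2\langle u,\nabla^2W(z)u\rangle$. Integrate along the segment from $z$ to $z+u$, using Jensen's inequality. ■

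The central lemma says that when each coordinate is observed with noise much smaller than its distance to the others, some coordinate remains uncertain relative to its neighbors.

**Lemma 8** *There are universal constants $r\ge6$ and $\gamma\in(0,1)$ with the following property. Let $(v_a)_{a\in S}$ be attractive, with $|S|\ge2$, zero means and unit variances. Suppose that $d_a=\min_{b\ne a}\|v_a-v_b\|>0$ for all $a$. Observe $v_a+(d_a/r)Z_a$ for all $a$. Then there is an $a$ such that, for every $b\ne a$ with $d_b\le3d_a$,*

$$\mathbb E\,Var(v_a-v_b\mid\text{observations})\ge\gamma d_a^2.$$

**Proof.** Let $L\ge12$ be a constant chosen below, and let $r=L^5$. Put $\beta_a=r/d_a$ and $\xi_a=\beta_av_a$. The observations are equivalent to $Y=\xi+Z$. Let $P$ project on the eigenvectors of $\Sigma=Cov(\xi)$ with eigenvalue at least $1/2$, and let $j$ be its rank. Since $\beta_a\ge1$, we have $j\ge1$. Since $\xi$ is attractive, all entries of every $J_t^z$ lie in $[0,1]$.

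Take $B$ independent of $Y$, and let $t$ be independent and uniform on $[1,2]$. Write $J=J_t^Y$.

**(i) Reduction.** For each $a$, choose $b(a)\ne a$ with $d_{b(a)}\le3d_a$ to minimize $\mathbb E\,Var(\xi_a-(d_b/d_a)\xi_b\mid Y)$, and call the minimum $\nu_a$. A nearest neighbor of $a$ is always admissible. It suffices to prove $\max_a\nu_a\ge\kappa/8$, and to take $\gamma=\kappa/(8r^2)$.

By (D), $J$ is distributed as $t$ times the posterior covariance at precision $t$. Greater precision lowers expected variance, so $2\nu_a\ge\mathbb E[J_{aa}-6J_{a\,b(a)}]$. Lemma 5, applied to $\sqrt t\,\xi$, gives $\mathbb E\operatorname{tr}(PJ)\ge\kappa j/2$. For $a\ne b$ define

$$M_{ab}=|P_{ab}|+6P_{aa}\mathbf 1\{b=b(a)\}.$$

Then

$$2\sum_aP_{aa}\nu_a\ge\kappa j/2-\mathbb E\sum_{a\ne b}M_{ab}J_{ab}.$$

Since $\sum_aP_{aa}=j$, it suffices to show that

$$\mathbb E\sum_{a\ne b}M_{ab}J_{ab}\le\kappa j/4.\tag{11}$$

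Note that $M_{ab}\le7$ and $\|M\|_{HS}\le7\sqrt j$. Also $|P_{ab}|\le\sqrt{P_{aa}P_{bb}}$ and $0\preceq J\preceq I$. So for every $S'\subseteq S$,

$$\sum_{a\in S'}\sum_b|P_{ab}|J_{ab}\le\Big(j\sum_{a\in S'}P_{aa}\Big)^{1/2}.\tag{12}$$

In particular $\sum_{a\ne b}M_{ab}J_{ab}\le7j$.

**(ii) Separation.** Let $\alpha_{ab}\in(0,\pi/2]$ be the angle between $v_a$ and $v_b$ in $L^2$. Then $\sin\alpha_{ab}\ge\|v_a-v_b\|/\sqrt2$, so

$$\beta_a\sin\alpha_{ab}\ge r/\sqrt2\qquad\text{for all }a\ne b.\tag{13}$$

For a linear function $f(u)=cu_b-c'u_a$ we have

$$Var f(\xi)\ge\max(c^2\beta_b^2,\,c'^2\beta_a^2)\sin^2\alpha_{ab}\ge r^2(c^2+c'^2)/4.$$

The eigenvalues below $1/2$ contribute at most $(c^2+c'^2)/2$ to this variance. Hence

$$Var f(PY)\ge\tfrac14Var f(\xi)\ge\tfrac14c^2\beta_b^2\sin^2\alpha_{ab}.\tag{14}$$

Similarly $Var\,(PY)_a\ge\beta_a^2/4$, while $Var\,((I-P)Y)_a\le2$.

**(iii) Exceptional types.** Take $Y^1,Y^2$ from lemma 6, with $(Y,Y^1,Y^2)$ independent of $(B,t)$. Put $u^i=Y^i-Y$ and $\omega_a=(u_a^1,u_a^2)\in\mathbb R^2$. Call $a$ *exceptional* if

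$$|u_a^1|<\beta_a/L,\qquad\text{or}\qquad|\omega_a|>L\beta_a,\qquad\text{or}\qquad|((I-P)Y^2)_a|>L.$$

By Chebyshev's inequality, the last two events have probabilities at most $16/L^2$ and $2/L^2$. Since $\beta_a\ge L^2$, the first event requires either $|((I-P)Y^1)_a|>L$ or $|(PY^1)_a-Y_a|\le2\beta_a/L$. By independence and the density bound in (A), its probability is at most $2/L^2+8/L$. So each type is exceptional with probability at most $10/L$.

By (12), the pairs that contain an exceptional type contribute at most

$$2j\sqrt{10/L}+120j/L\tag{15}$$

to the left side of (11).

**(iv) Unlucky pairs.** Let $f_{ab}(u)=u_a^1u_b-u_b^1u_a$. Call $(a,b)$ *unlucky* if

$$|f_{ab}(PY^2)-f_{ab}(Y)|<\frac{|u_a^1|\,\beta_b\sin\alpha_{ab}}{2L}.$$

Condition on $(Y,Y^1,B,t)$. This fixes $J$ and $f_{ab}$, and leaves the law of $PY^2$ unchanged. By (14) and (A), the pair is unlucky with conditional probability at most $2/L$. So unlucky pairs contribute at most

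$$14j/L.\tag{16}$$

**(v) Ordinary pairs move apart.** Call the remaining pairs *ordinary*. For such a pair,

$$|\det(\omega_a,\omega_b)|=|f_{ab}(u^2)|\ge\frac{\beta_a\beta_b\sin\alpha_{ab}}{2L^2}-L^2(\beta_a+\beta_b)\ge\frac{\beta_a\beta_b\sin\alpha_{ab}}{4L^2}.$$

The last step uses (13), $r=L^5$ and $L\ge12$. Since $1-\cos\ge\frac12\sin^2$,

$$|\omega_a||\omega_b|-\langle\omega_a,\omega_b\rangle\ge\frac{\det(\omega_a,\omega_b)^2}{2|\omega_a||\omega_b|}\ge\frac{\beta_a\beta_b\sin^2\alpha_{ab}}{32L^6}\ge\frac{L^4}{64}.$$

Let $\bar\omega=(|\omega_a|)_{a\in S}$. For any symmetric $J'\preceq I$ with nonnegative entries,

$$\sum_{i=1}^2\langle u^i,(I-J')u^i\rangle=\langle\bar\omega,(I-J')\bar\omega\rangle+\sum_{a,b}J'_{ab}\big(|\omega_a||\omega_b|-\langle\omega_a,\omega_b\rangle\big)\ge\frac{L^4}{64}\sum_{\text{ordinary}}J'_{ab}.\tag{17}$$

**(vi) A nearby matrix.** It remains to find a $J'$ close to $J$ for which the left side of (17) is small. Let $\lambda_1,\lambda_2$ be uniform on $[1/L,2/L]$, independent of each other and of everything else. Put $z=Y+\lambda_1u^1+\lambda_2u^2$ and $J'=J_t^z$.

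The function

$$\Phi(\lambda)=W(Y+\lambda_1u^1+\lambda_2u^2)-W(Y)-\langle\nabla W(Y),\lambda_1u^1+\lambda_2u^2\rangle$$

is convex and nonnegative. It satisfies $\Phi(\lambda)\le\lambda_1D_1+\lambda_2D_2$ whenever $\lambda\ge0$ and $\lambda_1+\lambda_2\le1$. Therefore

$$\langle z-Y,\nabla W(z)-\nabla W(Y)\rangle=\langle\lambda,\nabla\Phi(\lambda)\rangle\le\Phi(2\lambda)\le\tfrac4L(D_1+D_2).$$

By (9) and lemma 6, $\mathbb E\|J'-J\|_{HS}^2\le16j/L$.

Next, $\langle u^1,\nabla^2W(z)u^1\rangle=\Phi_{11}(\lambda)$. Its average over $\lambda_1$ is

$$L\big[\Phi_1(\tfrac2L,\lambda_2)-\Phi_1(\tfrac1L,\lambda_2)\big]\le L^2\big[\Phi(\tfrac3L,\lambda_2)+\Phi(0,\lambda_2)\big]\le L(3D_1+4D_2),$$

by convexity and nonnegativity. The expectation is at most $7Lj$, and the same holds for $u^2$. By (8), the left side of (17) has expectation at most $56Lj$. Hence $\mathbb E\sum_{\text{ordinary}}J'_{ab}\le3584j/L^3$.

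Write $J=(J-J')+J'$ and use the bounds on $M$ from (i). Ordinary pairs then contribute at most

$$28j/\sqrt L+7\cdot3584\,j/L^3.\tag{18}$$

For a sufficiently large universal $L$, the sum of (15), (16) and (18) is at most $\kappa j/4$. This proves (11). ■

**Proof of Proposition 1.** Suppose first that $(v_a)_{a\in S}$ is attractive, with zero means and unit variances. By lemma 4 this covers case (ii). Let $m=|S|-1$, and assume that $j=\dim F$ is finite.

**(i) Removing types.** Put $S_1=S$. For $i=1,\dots,m$, let $a_i$ be the type provided by lemma 8 for $S_i$, and put $S_{i+1}=S_i\setminus\{a_i\}$. Let $d_b^i$ be the distance from $b$ to its nearest neighbor in $S_i$. Let $\pi_i\in S_{i+1}$ be a nearest neighbor of $a_i$, at distance $\ell_i=d^i_{a_i}$.

Group the indices $i$ according to the pair $(\pi_i,\lfloor\log_2\ell_i\rfloor)$. If $i'>i$ is the next index in the group of $i$, put $b_i=a_{i'}$. If $i$ is last in its group, put $b_i=\pi_i$. In both cases $b_i\in S_{i+1}$ and $\|v_{a_i}-v_{b_i}\|\le3\ell_i$. Hence

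$$d^i_{a_k}\le\ell_k\quad\text{and}\quad d^i_{b_k}\le3\ell_k\qquad\text{whenever }i\le k.\tag{19}$$

Define $z_i=(v_{a_i}-v_{b_i})/\ell_i$, and let $\Gamma$ be the Gram matrix of $z_1,\dots,z_m$. We have $\|z_i\|\le3$. By (19), also $\operatorname{dist}(z_i,F)\le4\eta$.

**(ii) A lower bound on $\det(I+\Gamma)$.** Fix $i$ and coefficients $c=(c_k)_{k>i}$. Estimate $z_i$ by $\sum_{k>i}c_kz_k$, with each $v_b$ replaced by its observation $v_b+(d_b^i/r)Z_b$.

For each $b\in S_i$,

$$\sum_{k>i:\ b\in\{a_k,b_k\}}(d_b^i/\ell_k)^2\le13.$$

Indeed, $b$ occurs at most once as $a_k$, which contributes at most $1$. It occurs at most once as the next member of a group, which contributes at most $9$. It occurs as $b_k=\pi_k$ at most once for each value of $\lfloor\log_2\ell_k\rfloor$, and then $\ell_k\ge d_b^i$. These occurrences contribute at most $1+1+\frac14+\frac1{16}+\dots<3$.

By the Cauchy–Schwarz inequality, the noise in the estimate has variance at most $26|c|^2/r^2\le|c|^2$. By (19), lemma 8 applies to the pair $(a_i,b_i)$. So

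$$\Big\|z_i-\sum_{k>i}c_kz_k\Big\|^2+|c|^2\ge\gamma\qquad\text{for all }c.$$

Now $I+\Gamma$ is the Gram matrix of the vectors $(z_i,e_i)\in L^2\oplus\mathbb R^m$, where the $e_i$ are the unit vectors. Each of these has squared distance at least $1+\gamma$ from the span of the later ones. Therefore

$$\log\det(I+\Gamma)\ge m\log(1+\gamma)\ge\gamma m/2.$$

**(iii) An upper bound.** Write $\Gamma=\Gamma_1+\Gamma_2$, the Gram matrices of the projections on $F$ and on its orthogonal complement. Then $\Gamma_1$ has rank at most $j$ and trace at most $9m$, and $\operatorname{tr}\Gamma_2\le16\eta^2m$. Using $\log(1+u)\le\sqrt u$,

$$\log\det(I+\Gamma)\le\log\det(I+\Gamma_1)+\operatorname{tr}\Gamma_2\le3\sqrt{jm}+16\eta^2m.$$

If $\eta\le\eta_0=\sqrt\gamma/8$, the two bounds give $m\le144j/\gamma^2$.

**(iv) Non-extrapolating priors.** Take $\eta=\eta_0/2$, and put $v_a^H=(\theta_a+H\zeta)/\sqrt{s_a^2+H^2}$. By lemma 4 this vector is attractive, and it has unit variances. As $H\to\infty$, $H\|v_a^H-v_b^H\|\to\|\theta_a-\theta_b\|$. Moreover,

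$$H\operatorname{dist}(v_a^H,F+\mathbb R\zeta)\le\operatorname{dist}(\theta_a,F).$$

For large $H$ the case already proved applies to $v^H$ and $F+\mathbb R\zeta$, with $\eta_0$. It gives $m\le144(j+1)/\gamma^2$. ■

### 7.3 Ex Ante Optimality

In this section, take either $v_x=\theta_x$ and $w_x=np_x/\sigma^2$, or $v_x=\theta_x/s_x$ and $w_x=np_xs_x^2/\sigma^2$, according to the two cases of proposition 1. Let $N$ be given by (2).

**Lemma 9** *In both cases, $N\le K(1+nR_n^B/\sigma^2)$.*

**Proof.** The vectors $\sqrt{w_x}\,v_x$ are the same in both cases. Let $\lambda_l$ be the eigenvalues of their Gram matrix, and put $\Lambda=\sum_l\min(\lambda_l,1)$.

**(i) The Bayesian pays for $\Lambda$.** Give the Bayesian $n+1$ objects, and let $T_x$ be the number of type $x$, divided by $\sigma^2$. Also give her one independent normal observation of each $\theta_x$, with precision $\tau_x=np_x/\sigma^2$. Let $\nu_x$ be her expected posterior variance of $\theta_x$, given the types.

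Apply lemma 5 with $P=I$ and $\xi_x=\sqrt{T_x+\tau_x}\,\theta_x$. The ordered eigenvalues of $Cov(\xi)$ are at least the $\lambda_l$. Hence

$$\sum_x(T_x+\tau_x)\nu_x\ge\kappa\Lambda.$$

Discarding observations raises expected posterior variance. So $\mathbb E\sum_x\tau_x\nu_x\le nR_n^B/\sigma^2$. By exchangeability,

$$\mathbb E\sum_xT_x\nu_x=\frac{n+1}{\sigma^2}\,\mathbb E\,\nu_{x_{n+1}}\le\frac{n+1}{\sigma^2}R_n^B.$$

Thus $\kappa\Lambda\le3nR_n^B/\sigma^2$.

**(ii) $\Lambda$ controls $N$.** Let $F$ be the span of the principal components with $\lambda_l>1$. Then

$$\dim F+\sum_xw_x\operatorname{dist}(v_x,F)^2=\Lambda.$$

Call $x$ *close* if $\operatorname{dist}(v_x,F)\le\eta\rho_x/4$. The other types contribute at most $16\Lambda/\eta^2$ to $N$.

By (2), $w_x\rho_x^2\le1$ and $\rho_{x'}\le\rho_x+\|v_x-v_{x'}\|$. Mark each close type independently with probability $w_x\rho_x^2/50$. Keep a marked type $x$ if no other marked type lies within $\rho_x/4$ of it. The types within that distance have total weight below $16/\rho_x^2$, and radii at most $5\rho_x/4$. So the expected number of them that are marked is at most $1/2$. Each close $x$ is therefore kept with probability at least $w_x\rho_x^2/100$.

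If at least two types are kept, they satisfy the hypothesis of proposition 1. So at most $K(1+\Lambda)$ types are ever kept. Taking expectations,

$$N\le16\Lambda/\eta^2+100K(1+\Lambda).$$

Combine this with (i). ■

**Proof of Proposition 2.** The first inequality in (3) is lemma 9, and the next two hold by definition. For the last, apply lemma 2 to $C_n$ with centers $\theta_{a(x)}$. By lemma 3, $\Delta\le16\sigma^2N_n/n$ and $k\le4N_n$. The remaining claims follow from (3) and $k\le4N_n$. ■

**Proof of Corollary 1.** Let $\Delta(C)$ be the minimum of $\Delta$ over centers. Put $G_n(C)=\Delta(C)+|C|\sigma^2/n$ and $G_n^*=\min_CG_n(C)$. By lemmas 2 and 3, $R_n(C)\le4(1+s^2/\sigma^2)G_n(C)$ and $G_n^*\le20\sigma^2N_n/n$. By lemma 9 it suffices to arrange that $G_n(Q^{i(n)})\le80G_n^*$.

The sequence $G_n^*$ is positive and decreases to zero. Let $n_1=1$, and let $n_{i+1}$ be the first $n$ with $G_n^*\le G^*_{n_i}/16$. Let $C^i$ attain $G^*_{n_i}=g_i^2$. For all large $i$, $C^i$ is the coarsest categorization with $\Delta=0$. Put $Q^i=C^i$ for these $i$.

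Working downward, form $Q^i$ by assigning each category of $Q^{i+1}$ to the center of $C^i$ nearest to its own center, and merging the categories with the same assignment. Then $|Q^i|\le|C^i|$, and the triangle inequality gives

$$\sqrt{\Delta(Q^i)}\le2\sqrt{\Delta(Q^{i+1})}+\sqrt{\Delta(C^i)}.$$

Since $g_{i+1}\le g_i/4$, induction gives $\sqrt{\Delta(Q^i)}\le2g_i$. For $n_i\le n<n_{i+1}$ put $i(n)=i$. Then $G_n(Q^i)\le5g_i^2\le80G_n^*$. ■

**Proof of Example 1.** **(a)** Every categorical prediction is an average of at most $n$ errors.

**(b)** With probability $(1-1/n)^n/n\ge1/(4n)$, the new object has type 2 and no stored object does. Both categorizations then predict the overall average, with excess error at least $s^2$. The Bayesian does at least as well as predicting zero for type 2 and, for type 1, its average if available and zero otherwise. The binomial bound in the proof of lemma 2 gives the claim.

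**(c)** The Bayesian predicts $x\sum_tx_ty_t/(1+\sum_tx_t^2)$. This is monotone and has excess error at most $4/n$.

Consider a category of frequency $q$. If $q\ge n^{-1/3}$, the excess error within it is at least the variance of $x$ there. This is at least $(q^2-n^{-2})/12\ge n^{-2/3}/24$. Otherwise $1/n\le q<n^{-1/3}$, and the number $m$ of stored objects in the category is positive with probability above $1/2$. By the Cauchy–Schwarz inequality, noise alone contributes $\mathbb E[1/m;\,m\ge1]\ge1/(4nq)\ge n^{-2/3}/4$. ■

**Proof of Proposition 3.** Apply lemma 3 with $v_x=\theta_x/s_x$ and $w_x=np_xs_x^2/\sigma^2$, and group the types with the same $a(x)$. Put $e_x=\theta_x-s_xv_{a(x)}$. There are $k\le4N$ categories, and

$$\tilde\Delta=\sum_xp_x\|e_x\|^2\le16\sigma^2N/n.$$

Condition on the types, with $x\in X_i$. Let sums run over the stored objects in $X_i$, and put $M=\sum s_{x_t}^2$. By (5),

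$$\theta_x-\hat y=e_x+s_x\frac{\sigma^2v_{a(x)}-\sum s_{x_t}\varepsilon_t}{\sigma^2+M}-s_x\frac{\sum s_{x_t}e_{x_t}}{\sigma^2+M}.$$

The middle term has mean square $s_x^2\sigma^2/(\sigma^2+M)$. Applying the Cauchy–Schwarz inequality to the last term, the excess error is at most

$$3\|e_x\|^2+\frac{3s_x^2}{\sigma^2+M}\Big(\sigma^2+\sum\|e_{x_t}\|^2\Big).$$

Put $\chi=1+s^2/\sigma^2$. By exchangeability of the $n+1$ types,

$$\mathbb E\,\frac{\mathbf 1\{x\in X_i\}\,s_x^2}{\sigma^2+M}\le\chi\,\mathbb E\,\frac{\mathbf 1\{x\in X_i\}\,s_x^2}{\sigma^2+M+s_x^2}\le\frac\chi{n+1}.$$

In the term containing $\|e_{x_t}\|^2$, first drop object $t$ from $M$. The remaining factor is then independent of $x_t$, and its expectation is at most $\chi/n$ by the same argument. Summing over objects and categories,

$$\tilde R_n(C)\le3\tilde\Delta+3\chi\big(k\sigma^2/n+\tilde\Delta\big)\le120\chi\,\sigma^2N/n.$$

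Lemma 9 completes the proof. ■

## References

Al-Najjar, N. I. and Pai, M. M. (2014), 'Coarse decision making and overfitting', *Journal of Economic Theory* **150**, 467–486.

Avena, L. and Gaudillière, A. (2018), 'Two applications of random spanning forests', *Journal of Theoretical Probability* **31**, 1975–2004.

Bădoiu, M., Czumaj, A., Indyk, P. and Sohler, C. (2005), 'Facility location in sublinear time', *Proceedings of ICALP*, 866–877.

Bizeul, P., Klartag, B. and Lehec, J. (2026), Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Brascamp, H. J. and Lieb, E. H. (1976), 'On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems', *Journal of Functional Analysis* **22**, 366–389.

Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014), *Geometry of Isotropic Convex Bodies*, American Mathematical Society, Providence.

Eldan, R. (2013), 'Thin shell implies spectral gap up to polylog via a stochastic localization scheme', *Geometric and Functional Analysis* **23**, 532–569.

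Eldan, R. and Mikulincer, D. (2020), 'Stability of the Shannon–Stam inequality via the Föllmer process', *Probability Theory and Related Fields* **177**, 891–922.

Fryer, R. and Jackson, M. O. (2008), 'A categorical model of cognition and biased decision making', *The B.E. Journal of Theoretical Economics* **8**(1).

Gilboa, I., Lieberman, O. and Schmeidler, D. (2006), 'Empirical similarity', *Review of Economics and Statistics* **88**, 433–444.

Klartag, B. and Lehec, J. (2025), Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Klartag, B. and Ordentlich, O. (2024), The strong data processing inequality under the heat flow. arXiv:2406.03427.

Knothe, H. (1957), 'Contributions to the theory of convex bodies', *Michigan Mathematical Journal* **4**, 39–52.

Lin, G., Nagarajan, C., Rajaraman, R. and Williamson, D. P. (2010), 'A general approach for incremental approximation and hierarchical clustering', *SIAM Journal on Computing* **39**, 3633–3669.

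Liptser, R. S. and Shiryaev, A. N. (2001), *Statistics of Random Processes I*, 2nd edn, Springer, Berlin.

Mettu, R. R. and Plaxton, C. G. (2003), 'The online median problem', *SIAM Journal on Computing* **32**, 816–832.

Milgrom, P. R. and Weber, R. J. (1982), 'A theory of auctions and competitive bidding', *Econometrica* **50**, 1089–1122.

Mohlin, E. (2011), Optimal categorization. Working paper, April 15. Revised version in *Journal of Economic Theory* **152** (2014), 356–381.

Murota, K. (2003), *Discrete Convex Analysis*, SIAM, Philadelphia.

Payaró, M. and Palomar, D. P. (2009), 'Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels', *IEEE Transactions on Information Theory* **55**, 3613–3628.

Peski, M. (2011), 'Prior symmetry, similarity-based reasoning, and endogenous categorization', *Journal of Economic Theory* **146**, 111–140.

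Pilavcı, Y. Y., Amblard, P.-O., Barthelmé, S. and Tremblay, N. (2021), Graph Tikhonov regularization and interpolation via random spanning forests. arXiv:2011.10450.

Tanaka, J. W. and Taylor, M. (1991), 'Object categories and expertise: Is the basic level in the eye of the beholder?', *Cognitive Psychology* **23**, 457–482.
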